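# Tail dependence and $L^p$-ergodicity of Markov processes without negative jumps

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the convergence to equilibrium in $L^p$ of a Markov process on the half line without negative jumps. Neither reversibility nor monotonicity is assumed. For a strong Feller process, the exact exponential rate and the essential spectral radius are determined by the joint tails of $(X_0,X_t)$. An ergodic process is $\rho$-mixing if and only if its tail dependence coefficient is not identically one. This is also necessary and sufficient for the central limit theorem to hold for all square integrable functions. We deduce the exact $L^p$-rate of every ergodic subcritical continuous-state branching process with immigration, and its whole spectrum under Grey's condition. For the stable Cox-Ingersoll-Ross model the maximal correlation equals $e^{-\alpha bt/2}$. We also find the limit law of its conditional least squares estimators for all $1<\alpha<2$, which answers a question of Li and Ma.

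## 1. Introduction

The *stable Cox-Ingersoll-Ross model* (SCIR-model) is the positive solution of
$$dX_t=(a-bX_t)dt+\sigma X_{t-}^{1/\alpha}dZ_t. \tag{1.1}$$
Here $a,b,\sigma>0$, and $\{Z_t\}$ is a spectrally positive stable process of index $1<\alpha\le2$ with $\mathbf Ee^{-\lambda Z_1}=e^{\lambda^\alpha/\alpha}$. It is a *continuous-state branching process with immigration* (CBI-process). Li and Ma (2015) based their estimation theory for (1.1) on two separate facts. The process is exponentially ergodic in total variation. For $\alpha<2$ its stationary version is also jointly regularly varying, and large values occur in clusters. They obtained the limit law of the conditional least squares estimators (CLSEs) for $\alpha<(1+\sqrt5)/2$ and asked what happens for larger $\alpha$.

Beyond that value one has to control the variance of truncated sums. Strong mixing does not give the required bound. What gives it is the decay of the *maximal correlation*
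$$\rho(t)=\sup_{f,g}\mathrm{Corr}(f(X_0),g(X_t))=\|P_t-\mu\|_2,$$
where $(P_t)$ is the transition semigroup and $\mu$ the stationary law. Clusters of large values slow this decay down. The question behind this paper is whether they are the only obstruction at infinity, and how large their effect is.

For one-dimensional diffusions and birth-death chains, exponential convergence in $L^2$ is characterized by Hardy inequalities; see Muckenhoupt (1972) and Chen (2005). That theory rests on reversibility, which (1.1) lacks when $\alpha<2$. Without reversibility, geometric ergodicity implies neither a spectral gap in $L^2$ nor the central limit theorem for square integrable functions; see Häggström (2005) and Kontoyiannis and Meyn (2012). The general criteria of Lawler and Sokal (1988), Wu (2004) and Gong and Wu (2006) involve all measurable sets or functions. Beare (2010) observed that tail dependence rules out a square integrable copula density.

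For branching models, convergence in total variation has been studied further by Li et al. (2022) and Chen and Ma (2026). Ogura (1970) and Chazal et al. (2018) gave eigenfunction expansions of CBI-semigroups under exponential moment conditions. Handa (2014), using a reduction of Stannat (2005), estimated the spectral gap for stable branching with a matching stable immigration. Sarkar (2025) found the point spectrum of Lévy-driven Ornstein-Uhlenbeck operators under moment and non-degeneracy conditions. He also showed that an infinite moment excludes compactness.

Our main result is that, without negative jumps, only half lines need to be tested. Let $1<p<\infty$, $1/p+1/q=1$, $\bar\mu(x)=\mu(x,\infty)$ and
$$C_t(x,y)=\frac{\mathbf P(X_0>x,X_t>y)-\bar\mu(x)\bar\mu(y)}{\bar\mu(x)^{1/q}\bar\mu(y)^{1/p}}.$$
For a recurrent stationary strong Feller process without negative jumps, we prove
$$\lim_{t\to\infty}\|P_t-\mu\|_p^{1/t}=\lim_{t\to\infty}\Big[\sup_{x,y}|C_t(x,y)|\Big]^{1/t},\qquad 
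r_e(P_1)=\lim_{t\to\infty}\Big[\limsup_{x,y\to\infty}C_t(x,y)\Big]^{1/t}, \tag{1.2}$$
where $r_e$ is the essential spectral radius in $L^p(\mu)$. The qualitative question has a simpler answer. Let
$$\chi(t)=\limsup_{x\to\infty}\mathbf P(X_t>x\mid X_0>x)$$
be the tail dependence coefficient, or the extremogram of Davis and Mikosch (2009). Suppose that the process is ergodic in total variation, locally uniformly in the initial state. Then it is exponentially $\rho$-mixing if and only if $\chi(t)<1$ for some $t$. Otherwise the central limit theorem fails for some function in $L^2(\mu)$.

The rates can be computed in the usual heavy-tailed models. If $\bar\mu$ is regularly varying with index $-\kappa$ and $X_t/X_0$ converges in law to $\Theta_t>0$ as $X_0\to\infty$, then $r_e(P_t)=\mathbf E(\Theta_t^{\kappa/p})$. For every ergodic subcritical CBI-process, with no regularity assumption, we obtain
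$$-\lim_{t\to\infty}\frac1t\log\|P_t-\mu\|_p=\min\Big\{b,\ \frac{\kappa b}{p},\ \frac cq\Big\}. \tag{1.3}$$
Here $b$ is the rate of mean reversion and $\kappa$ is a Matuszewska index of $\bar\mu$. The constant $c$ is the jump rate at the lower end of the support, taken to be infinite under Grey's condition. When $c=\infty$ we determine the whole spectrum. For (1.1) we prove the identity $\rho(t)=e^{-\alpha bt/2}$ and settle the question on the CLSEs.

The proofs start from the fact that a path going down visits every intermediate state. This makes the potentials of the killed process increasing. It also gives a one-sided Harnack inequality for the resolvent. We combine these two properties with Cheeger's argument, a rearrangement bound in the manner of Calderón (1966), and the stability theorem of Weis (1995).

Section 2 contains the general theorems. Section 3 treats regularly varying processes. Section 4 describes the spectra of CBI-processes, and Section 5 returns to the SCIR-model and its estimators.

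**Notation.** Throughout, $1<p<\infty$ and $q=p/(p-1)$. We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$ and of operators on it, and $\langle f,g\rangle=\int fg\,d\mu$. The letter $\mu$ also denotes the operator $f\mapsto\mu(f)$. Let $I_R$ and $J_R$ be the multiplications by $1_{[0,R]}$ and $1_{(R,\infty)}$. The distance from an operator $T$ to the compact operators is $\|T\|_e$, and $r_e(T)=\lim_k\|T^k\|_e^{1/k}$. Spectral values of modulus greater than $r_e(T)$ are isolated eigenvalues of finite algebraic multiplicity. We put $\ell(z)=z(1-\log z)$ for $0<z\le1$ and $\ell(0)=0$. Unimportant constants are denoted by $C$. Results of Li and Ma (2015) are numbered as in the arXiv version of January 2013.

## 2. Joint tails and ergodicity

This section proves (1.2) and the criterion for $\rho$-mixing. Let $E\subset[0,\infty)$ be closed. Let $\{X_t\}$ be a càdlàg strong Markov process in $E$ whose semigroup $(P_t)$ preserves bounded continuous functions. Put $T_y=\inf\{t\ge0:X_t\le y\}$. The following condition is assumed in Sections 2 and 3.

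**Condition 2.1.** *There is a stationary distribution $\mu$ with unbounded support. There is $R_0$ such that $\mathbf P_x(T_y<\infty,\ X_{T_y}=y)=1$ for all $x>y\ge R_0$ in $E$.*

For $E=[0,\infty)$ the identity $X_{T_y}=y$ holds when there are no negative jumps. For $E=\mathbb N$ it holds when all downward steps have size one.

We write $\mathbf P$ for the stationary law. The letter $R$ denotes a point of $E\cap[R_0,\infty)$. A *half line* is a set $(x,\infty)$ or $[x,\infty)$, intersected with $E$. Define
$$\Lambda_p^R(t)=\sup_{x,y\ge R}\frac{\mathbf P(X_0>x,X_t>y)}{\bar\mu(x)^{1/q}\bar\mu(y)^{1/p}},\qquad \Lambda_p(t)=\lim_{R\to\infty}\Lambda^R_p(t), \tag{2.1}$$
where $x,y$ are real. Then $\chi(t)\le\Lambda_p(t)=\limsup_{x,y\to\infty}C_t(x,y)\le1$. By monotone limits, a bound for the open half lines in $(R,\infty)$ extends to the closed ones.

If a signed kernel $N$ satisfies $|N|1\le A$ and $\mu|N|\le B\mu$, then Hölder's inequality gives
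$$\|N\|_p\le A^{1/q}B^{1/p}. \tag{2.2}$$

Let $P_t^Rf(x)=\mathbf E_x[f(X_t);t<T_R]$ and $U^R_\lambda=\int_0^\infty e^{-\lambda t}P_t^Rdt$. Then $(P^R_t)$ is a positive contraction semigroup on $L^p((R,\infty),\mu)$. It is strongly continuous because the paths are right continuous. The norm of $P_t$ at infinity is
$$\beta_p(t)=\lim_{R\to\infty}\|P_tJ_R\|_p .$$
Clearly $\Lambda_p(t)\le\beta_p(t)\le 1$.

**Lemma 2.2.** *For $t>0$ we have $\beta_p(t)=\inf_R\|P_t^R\|_p$.*

*Proof.* One inequality follows from $P_t^R\le P_tJ_R$. For the other, fix $R$ and $\epsilon>0$. Choose $h=t/n$ so small that $\mathbf P_R(\sup_{s\le h}X_s>R+1)\le\epsilon$. Consider the event that $T_R\le t$ and $X_{kh}>R+1$ for all $0\le k\le n$. By the strong Markov property at $T_R$, it has probability at most $\epsilon$ under every $\mathbf P_x$. Hence
$$P_t\le P_t^R+N+\sum_{k=0}^nP_{kh}I_{R+1}P_{t-kh},$$
where $0\le N\le P_t$ and $N1\le\epsilon$. For each $s$ the laws $P_s(x,\cdot)$, $x\le R+1$, are tight. So (2.2) gives $\|I_{R+1}P_sJ_{R'}\|_p\to0$ as $R'\to\infty$. Multiplying the display on the right by $J_{R'}$, we get $\beta_p(t)\le\|P_t^R\|_p+\epsilon^{1/q}$. $\square$

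The norm $\|P_t^R\|_p$ decreases in $R$, so $\beta_p$ is submultiplicative. We can therefore define
$$\omega_p=-\lim_{t\to\infty}t^{-1}\log\beta_p(t)\in[0,\infty].$$

**Lemma 2.3.** *If $\omega_p<\infty$, then for all $R$, $\lambda>0$ and $t\ge0$,*
$$\|P_t^RU_\lambda^R\|_p\ge e^{-\omega_pt}/(\lambda+\omega_p).$$

*Proof.* Let $s_R=\lim_t t^{-1}\log\|P_t^R\|_p$. By Lemma 2.2, $-\omega_p\le s_R\le0$. Weis (1995) proved that the growth bound of a positive strongly continuous semigroup on $L^p$ equals the spectral bound of its generator. For a positive semigroup, a finite spectral bound belongs to the spectrum; see Engel and Nagel (2000, Section VI.1).

Thus $s_R$ is a boundary point of the spectrum of the generator $A_R$, and so an approximate eigenvalue. Take unit vectors $f_j$ with $(A_R-s_R)f_j\to0$. Then $P_t^RU^R_\lambda f_j-e^{s_Rt}(\lambda-s_R)^{-1}f_j\to0$, and the claim follows. $\square$

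**Proposition 2.4.** *For every $t>0$ we have $\omega_2\ge(1-\chi(t))^2/(2t)$.*

*Proof.* We may assume $\chi(t)<1$ and $\omega_2<\infty$. Let $0<\delta<1-\chi(t)$. Choose $R$ so that
$$\mathbf P(X_0\in A,\ X_t\notin A)\ge\delta\mu(A) \tag{2.3}$$
for every half line $A\subset(R,\infty)$. Let $f\ge0$ be bounded and vanish outside $(R,R']$, where $R'\in E$. Put
$$u(x)=\mathbf E_x\int_0^{T_R}f(X_s)ds .$$
A path from $x$ to $R$ visits every intermediate state. So $u$ is increasing, and it vanishes on $[0,R]$.

The function $u$ is also bounded. Choose $h$ with $\mathbf P_{R'}(T_R\le h)\ge1/2$. The same bound then holds for every starting point in $(R,R']$. Therefore
$$u(x)\le2\|f\|_\infty\int_0^\infty\mathbf P_x(s<T_R\le s+h)ds\le2h\|f\|_\infty .$$

The sets $A_s=\{u^2>s\}$ are half lines in $(R,\infty)$. By stationarity and (2.3),
$$\mathbf E|u(X_0)^2-u(X_t)^2|=2\int_0^\infty\mathbf P(X_0\in A_s,X_t\notin A_s)ds\ge2\delta\|u\|_2^2 .$$
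We have $u-P_t^Ru=\int_0^tP_s^Rf\,ds$. The Cauchy-Schwarz inequality now gives
$$\delta^2\|u\|_2^2\le\mathbf E[(u(X_0)-u(X_t))^2]=2\langle u,u-P_tu\rangle\le2\langle u,u-P_t^Ru\rangle\le2t\|u\|_2\|f\|_2 .$$
Since $U^R_\lambda f\le u$, positivity and monotone convergence yield $\|U_\lambda^R\|_2\le2t/\delta^2$. Apply Lemma 2.3 at time zero and let $\lambda\to0$. $\square$

The next estimate reduces arbitrary functions to indicators of half lines, with only a logarithmic loss.

**Proposition 2.5.** *Suppose that $\chi(t_0)<1$ for some $t_0>0$. Then there is a constant $C$ such that, for all large $R$ and all $t>0$,*
$$\|P_t^RU_1^R\|_p\le C\,\ell(\Lambda_p^R(t)).$$

*Proof.* Fix $0<\delta<1-\chi(t_0)$. Let $R$ be so large that (2.3) holds at time $t_0$. Put
$$w(x)=\mu[x,\infty),\qquad Hf(x)=\frac1{w(x)}\int_{[x,\infty)}f\,d\mu .$$
Let $f\ge0$ be bounded and let $u=U_1^Rf$. For $z\ge x>R$ in $E$, the strong Markov property gives $u(z)\ge\mathbf E_z(e^{-T_x})u(x)$. Moreover,
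$$\int_{[x,\infty)}\mathbf E_z(e^{-T_x})\mu(dz)\ge\mu\{x\}+e^{-t_0}\mathbf P(X_0>x,X_{t_0}\le x)\ge\delta e^{-t_0}w(x).$$
With $C_0=e^{t_0}/\delta$, we obtain the Harnack inequality
$$u(x)\le C_0Hu(x),\qquad x>R. \tag{2.4}$$

Let $g(x)=\sup_{y\le x}u(y)$. This function is increasing and vanishes on $[0,R]$. By (2.4), $g\le C_0u^\#$, where $u^\#(x)=\sup_{y\le x}Hu(y)$. The set $\{u^\#>s\}$ is the union of the half lines $[y,\infty)$ on which the average of $u$ exceeds $s$. Hence $s\mu(u^\#>s)\le\int_{\{u^\#>s\}}u\,d\mu$. As in the proof of Doob's inequality, this implies $\|u^\#\|_p\le q\|u\|_p$. Thus
$$\|g\|_p\le C_0q\|f\|_p. \tag{2.5}$$
Since $P_t^Ru=U_1^RP_t^Rf$, inequality (2.4) applies to $P_t^Ru$ as well. So on $(R,\infty)$,
$$P_t^Ru\le C_0HP^R_tu\le C_0HP_tg. \tag{2.6}$$

Write $\Lambda=\Lambda_p^R(t)$ and $k(r)=\min\{r,\Lambda r^{1/p},1\}$. For half lines $A,A'\subset(R,\infty)$ we have
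$$\mathbf P(X_0\in A,X_t\in A')\le\mu(A)\,k\big(\mu(A')/\mu(A)\big).$$
Let $g^*(v)$ be the Lebesgue measure of $\{s>0:\mu(g>s)>v\}$. This is the decreasing rearrangement of $g$. The nonempty sets $\{g>s\}$ are half lines in $(R,\infty)$, so for $x>R$,
$$HP_tg(x)=\int_0^\infty\frac{\mathbf P(X_0\ge x,\ g(X_t)>s)}{w(x)}ds\le\int_0^\infty k\Big(\frac{\mu(g>s)}{w(x)}\Big)ds=\int_0^\infty g^*(rw(x))\,dk(r).$$
We have $\mu(w\le v)\le v$ for all $v>0$, and $g^*$ is decreasing. Therefore $\|g^*(rw)\|_p\le r^{-1/p}\|g\|_p$. By Minkowski's inequality,
$$\|J_RHP_tg\|_p\le\|g\|_p\Big(\int_0^{\Lambda^q}r^{-1/p}dr+\frac\Lambda p\int_{\Lambda^q}^{\Lambda^{-p}}\frac{dr}r\Big)=q\,\ell(\Lambda)\|g\|_p .$$
If $\Lambda=0$, then $k=0$ and the final bound still holds. Together with (2.5) and (2.6), this proves the result with $C=C_0^2q^2$. $\square$

**Theorem 2.6.** *We have*
$$\omega_p=-\lim_{t\to\infty}t^{-1}\log\Lambda_p(t).$$
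*Moreover, $\omega_p>0$ if and only if $\chi(t)<1$ for some $t>0$.*

*Proof.* If $\chi\equiv1$, then $\Lambda_p\equiv\beta_p\equiv1$ and $\omega_p=0$.

Suppose that $\chi(t_0)<1$. Then $\omega_2>0$ by Proposition 2.4. The operator $P_tJ_R$ is a contraction on $L^1$ and $L^\infty$, so interpolation gives $\omega_p>0$ for all $p$. If $\omega_p=\infty$, the formula follows from $\Lambda_p\le\beta_p$. Otherwise, combine Lemma 2.3 with Proposition 2.5 and let $R\to\infty$. This gives
$$e^{-\omega_pt}\le C(1+\omega_p)\,\ell(\Lambda_p(t)),\qquad t>0.$$
For each $0<\epsilon<1$ we have $\ell(z)\le C_\epsilon z^{1-\epsilon}$. Together with $\Lambda_p\le\beta_p$, this proves the formula. $\square$

**Lemma 2.7.** *Let $0\le N\le P_t$ be a kernel such that $x\mapsto N(x,\cdot)$ is continuous in total variation. Then $I_RN$ is compact on $L^p(\mu)$.*

*Proof.* Divide $E\cap[0,R]$ into finitely many cells on which $N(x,\cdot)$ varies by at most $\epsilon$. On each cell of positive measure, replace $N(x,\cdot)$ by its $\mu$-average over the cell. The resulting operator has finite rank. By (2.2), its distance from $I_RN$ is at most $2^{1/p}\epsilon^{1/q}$. $\square$

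**Theorem 2.8.** *We always have $r_e(P_t)\ge e^{-\omega_pt}$ in $L^p(\mu)$. If $(P_t)$ is strong Feller, then $r_e(P_t)=e^{-\omega_pt}$ for all $t>0$, and both identities in (1.2) hold.*

*Proof.* For a compact operator $K$ we have $\|KJ_R\|_p=\|J_RK^*\|_q\to0$. Hence $\|P_t\|_e\ge\beta_p(t)$, which proves the first claim.

The product of two strong Feller kernels is continuous in total variation; see Revuz (1984, Chapter 1, Section 5). In the strong Feller case, $I_RP_1$ is therefore compact by Lemma 2.7. From
$$P_{t+1}=P_tJ_RP_1+P_tI_RP_1$$
we get $\|P_{t+1}\|_e\le\beta_p(t)$. So $r_e(P_t)=e^{-\omega_pt}$, and Theorem 2.6 gives the second identity in (1.2).

For a bounded operator $T$, put
$$[T]=\sup_{x,y\in\mathbb R}\frac{|\langle1_{(x,\infty)},T1_{(y,\infty)}\rangle|}{\bar\mu(x)^{1/q}\bar\mu(y)^{1/p}}\le\|T\|_p .$$
This is a norm, because indicators of half lines span dense subspaces of $L^p$ and $L^q$. Let $S_t=P_t-\mu$ and let $r=\lim_t\|S_t\|_p^{1/t}$ be the spectral radius of $S_1$. We must show that $[S_t]^{1/t}\to r$.

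If $r=e^{-\omega_p}$, this follows from $\Lambda_p(t)\le[S_t]\le\|S_t\|_p$. Otherwise $r>e^{-\omega_p}=r_e(S_1)$. Let $\Pi$ be the Riesz projection of $S_1$ for its spectral values of modulus $r$. It has finite rank and commutes with every $S_t$. We have $\|S_t(1-\Pi)\|_p=o(r^t)$ and $\|S_t\Pi\|_p\ge\|S_{\lceil t\rceil}\Pi\|_p\ge r^{t+1}$. The operators $S_t\Pi=\Pi S_t\Pi$ lie in a finite-dimensional space, on which the two norms are equivalent. So $[S_t]\ge r^t/C$ for large $t$. $\square$

**Theorem 2.9.** *Suppose that $\sup_{x\le R}\|P_t(x,\cdot)-\mu\|_{\rm var}\to0$ as $t\to\infty$, for every $R$. Then the following are equivalent:*

(i) *$\chi(t)<1$ for some $t>0$;*

(ii) *$\|P_t-\mu\|_p\to0$ exponentially for every $1<p<\infty$;*

(iii) *$\rho(t)<1$ for some $t>0$;*

(iv) *for every real $f\in L^2(\mu)$, the sums $n^{-1/2}\sum_{k=1}^n[f(X_k)-\mu(f)]$ converge under $\mathbf P$ to a normal law, possibly degenerate.*

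*The hypothesis on total variation is used only to prove that* (i) *implies* (ii).

*Proof.* Assume (i). By Theorem 2.6 there are $t$ and $R$ with $\|P_tJ_R\|_p\le1/4$. Then
$$\|P_{t+s}-\mu\|_p\le\|P_tJ_R(P_s-\mu)\|_p+\|I_R(P_s-\mu)\|_p .$$
The first term is at most $1/2$. By (2.2), the second tends to zero as $s\to\infty$. Submultiplicativity gives (ii).

Clearly (ii) implies (iii). Also (iii) implies (i), since $\chi(t)\le\rho(t)$. Under (ii) the equation $u-P_1u=f-\mu(f)$ has a solution in $L^2(\mu)$. Then (iv) follows from the martingale approximation of Gordin and Lifšic (1978).

Finally, assume (iv) and denote the normalized sum by $\Sigma_nf$. The $\Sigma_n$ are continuous linear maps from $L^2(\mu)$ to the space of random variables with convergence in probability. They are pointwise bounded. By the Banach-Steinhaus theorem (Rudin, 1991, Chapter 2), the family $\{\Sigma_nf:n\ge1,\ \|f\|_2\le1\}$ is bounded in probability.

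Suppose that $\chi(1)=1$. Then there are $x_j\to\infty$ and $\delta_j\to0$ such that, with $u_j=\bar\mu(x_j)$,
$$\mathbf P(X_0\le x_j<X_1)=\mathbf P(X_1\le x_j<X_0)=\delta_ju_j .$$
Choose $n_j$ with $n_ju_j\to\infty$ and $n_ju_j\delta_j\to0$. Then
$$\mathbf P\Big(\max_{k\le n_j}X_k>x_j\Big)\le u_j+n_ju_j\delta_j\to0 .$$
Let $f_j=u_j^{-1/2}1_{(x_j,\infty)}$, which has norm one. With probability tending to one, $\Sigma_{n_j}f_j=-(n_ju_j)^{1/2}$. This contradicts the boundedness, so (i) holds. $\square$

**Remark 2.10.** Some restriction on the downward jumps is needed. Take $E=\mathbb N$, with $\mu_k$ proportional to $2^{-k}$ for even $k$ and to $4^{-k}$ for odd $k$. Let $\lambda_k=1$ for even $k$ and $\lambda_k=1/k$ for odd $k$. Let the chain jump from $k\ge1$ to $0$ at rate $\lambda_k$, and from $0$ to $k$ at rate $\lambda_k\mu_k/\mu_0$. Then $\chi(t)=e^{-t}$, but the indicators of large odd states show that $\rho(t)=1$.

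On the other hand, no affine structure was used above. Conditions for ergodicity and the strong Feller property of nonlinear branching processes can be found in Li et al. (2022, 2026).

## 3. Tail processes and small values

We now express $\omega_p$ through the spectral tail process of Basrak and Segers (2009). We then record a consequence for partial sums.

**Theorem 3.1.** *Let $\bar\mu$ be regularly varying with index $-\kappa<0$, and let $t>0$. Suppose that the law of $X_t/x$ under $\mathbf P_x$ converges, as $x\to\infty$, to that of a random variable $\Theta_t\in(0,\infty)$. Then*
$$e^{-\omega_pt}=\mathbf E(\Theta_t^{\kappa/p}).$$

*Proof.* Fix an integer $j\ge1$. By the Markov property, $X_{jt}/x$ converges in law to a product of $j$ independent copies of $\Theta_t$. Let $Y$ be the $\kappa$-th power of this product. Given $X_0>x$, the pair $((X_0/x)^\kappa,(X_{jt}/X_0)^\kappa)$ converges in law to $(1/V,Y)$, where $V$ is uniform on $(0,1)$ and independent of $Y$.

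Let $x,y\to\infty$ with $(y/x)^\kappa\to v\in(0,\infty)$. Then the ratio in (2.1), taken at time $jt$, tends to
$$h(v)=v^{1/p}\,\mathbf E[1\wedge(Y/v)].$$
The numerator of that ratio is at most $\bar\mu(x)\wedge\bar\mu(y)$. So $h(v)\le v^{1/p}\wedge v^{-1/q}$, and the ratio tends to zero if $y/x$ tends to $0$ or $\infty$. Hence $\Lambda:=\Lambda_p(jt)=\sup_vh(v)$.

Since $1\wedge z\le z^{1/p}$, we have $\Lambda\le\mathbf E(Y^{1/p})$. In the other direction,
$$(p+q)\mathbf E(Y^{1/p})=\int_0^\infty h(v)\frac{dv}v\le\int_0^\infty\min\{\Lambda,v^{1/p},v^{-1/q}\}\frac{dv}v=(p+q)\ell(\Lambda).$$
Now $\mathbf E(Y^{1/p})=[\mathbf E(\Theta_t^{\kappa/p})]^j$. Let $j\to\infty$ and apply Theorem 2.6. $\square$

**Example 3.2.** Let $\{\xi_t\}$ be a non-deterministic Lévy process without negative jumps. Suppose that $\mathbf Ee^{\kappa\xi_1}=1$ and $\mathbf Ee^{s\xi_1}<\infty$ for some $s>\kappa>0$. For $a>0$, let
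$$X_t=e^{\xi_t}\Big(X_0+a\int_0^te^{-\xi_u}du\Big).$$
By Goldie (1991), $\bar\mu(x)\sim Cx^{-\kappa}$. Clearly $\Theta_t=e^{\xi_t}$, so $\omega_p=-\log\mathbf Ee^{\kappa\xi_1/p}$. For a Brownian motion with drift and variance $\sigma^2$, this gives $\omega_2=\sigma^2\kappa^2/8$. That agrees with the bottom of the continuous spectrum found by Wong (1964).

**Proposition 3.3.** *Suppose that $\rho(t)<1$ for some $t$. Let $Y_k=h(X_{k-1},X_k)$, where $\mathbf P(|Y_1|>x)$ is regularly varying with index $-s\in(-2,0)$. Choose $u_n$ with $n\mathbf P(|Y_1|>u_n)\to1$. Then*
$$\lim_{z\to0}\limsup_{n\to\infty}u_n^{-2}\,\mathbf{Var}\Big(\sum_{k=1}^nY_k1_{\{|Y_k|\le zu_n\}}\Big)=0 .$$

*Proof.* By the Markov property, two summands at distance $j\ge1$ have correlation at most $\rho(j-1)$. These numbers are summable. So the variance is at most $Cn\mathbf E[Y_1^2;|Y_1|\le zu_n]$. By Karamata's theorem, this is asymptotic to a constant times $z^{2-s}u_n^2$. $\square$

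Thus, in the setting of Theorem 2.9, the inequality $\chi(t)<1$ implies the small values condition of Davis and Hsing (1995) for all such functionals.

## 4. Spectra of CBI-processes

Here we prove (1.3) and describe the spectrum. The background on CBI-processes can be found in Li (2011, Chapter 3). The branching and immigration mechanisms are
$$\phi(\lambda)=b\lambda+\tfrac12\sigma_0^2\lambda^2+\int_0^\infty(e^{-\lambda z}-1+\lambda z)m(dz),\qquad\psi(\lambda)=a\lambda+\int_0^\infty(1-e^{-\lambda z})m_0(dz).$$
We assume that $b>0$, $a\ge0$, $\int(z\wedge z^2)m(dz)<\infty$ and $\int\log(1+z)m_0(dz)<\infty$. The last condition is necessary and sufficient for ergodicity. We exclude the trivial cases where $\psi\equiv0$ or both mechanisms are linear.

Let $v_t(\lambda)$ solve $\partial_tv_t=-\phi(v_t)$ with $v_0=\lambda$. Then $v_t(\lambda)\le e^{-bt}\lambda$ and $v_t'(0)=e^{-bt}$. Write $e_\lambda(x)=e^{-\lambda x}$. The semigroups without and with immigration are given by
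$$Q_te_\lambda=e_{v_t(\lambda)},\qquad P_te_\lambda=e_{v_t(\lambda)}\exp\Big\{-\int_0^t\psi(v_s(\lambda))ds\Big\}=\frac{L(\lambda)}{L(v_t(\lambda))}e_{v_t(\lambda)}. \tag{4.1}$$
Here $L(\lambda)=\mu(e_\lambda)=\exp\{-\int_0^\lambda\psi(z)\phi(z)^{-1}dz\}$.

The law $\mu$ is infinitely divisible and non-degenerate, so its support is unbounded. For every $x$ we have $P_t(x,\cdot)\to\mu$ weakly. If $\mu[0,R_0)>0$, it follows that $\inf_x\mathbf P_x(T_{R_0}<\infty)>0$. By Lévy's zero-one law, this probability equals one. So Condition 2.1 holds.

The function $\theta(K)=\limsup_{x\to\infty}\bar\mu(Kx)/\bar\mu(x)$, $K\ge1$, is decreasing and submultiplicative. Hence
$$\kappa=-\lim_{K\to\infty}\frac{\log\theta(K)}{\log K}\in[0,\infty]\quad\text{exists, and}\quad\theta(K)\ge K^{-\kappa}\ \text{ for }K>1. \tag{4.2}$$
Up to sign, $\kappa$ is the upper Matuszewska index of $\bar\mu$; see Bingham et al. (1987). For a regularly varying tail it is the usual tail index. If $0<s<\kappa$, iteration gives
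$$\bar\mu(y)\le C(y/x)^{-s}\bar\mu(x)\quad\text{for all large $x$ and all $y\ge x$}. \tag{4.3}$$
In particular, $\mu$ has finite moments of all orders below $\kappa$.

Let $d=\lim_{\lambda\to\infty}\phi(\lambda)/\lambda\in(0,\infty]$ and $x_*=a/d$. If Grey's condition $\int_1^\infty\phi(z)^{-1}dz<\infty$ holds, put $c=\infty$. Otherwise put
$$c=\lim_{\lambda\to\infty}[\psi(\lambda)-x_*\phi(\lambda)]\in(0,\infty].$$

If $x_*>0$, then $\psi(\lambda)-x_*\phi(\lambda)=\int(1-e^{-\lambda z})(m_0+x_*m)(dz)$. By (4.1), the stationary process $X_t-x_*$ is then a CBI-process with this immigration mechanism. The shift changes neither $\kappa$ nor $c$. In the two lemmas and in the proofs below we therefore assume $x_*=0$.

With this normalization, $\mu$ has zero drift and an absolutely continuous Lévy measure $\nu$; see Keller-Ressel and Mijatović (2012, Theorem 3.1). We have $\mu=P_t(0,\cdot)*\mu Q_t$, and both factors are infinitely divisible. So $P_t(0,\cdot)$ has zero drift and a Lévy measure $\nu_t\le\nu$.

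**Lemma 4.1.** *Under $\mathbf P_x$ we have $X_t/x\to e^{-bt}$ in probability as $x\to\infty$. Moreover, $\omega_p=\kappa b/p$.*

*Proof.* The first claim follows from (4.1), since $xv_t(\lambda/x)\to\lambda e^{-bt}$. Taking $x=2e^{bt}y$ in (2.1), we get $\Lambda_p(t)^p\ge\theta(2e^{bt})$.

Now let $K=e^{bt}/2>1$. We have
$$\mathbf P(X_0>x,\ X_0>Ky)\le\bar\mu(x)^{1/q}\bar\mu(Ky)^{1/p}.$$
On the event $\{x<X_0\le Ky,\ X_t>y\}$ we have $X_t>2e^{-bt}X_0$. Its probability is therefore $o(\bar\mu(x))$ uniformly in $y$, and it is also at most $\bar\mu(y)$. So it is $o(\bar\mu(x)^{1/q}\bar\mu(y)^{1/p})$. Hence $\Lambda_p(t)^p\le\theta(e^{bt}/2)$. Apply Theorem 2.6 and (4.2). $\square$

**Lemma 4.2.** *For $t>0$ and every $R$, we have $\|I_RP_t\|_e\le e^{-ct/q}\le\|P_t\|_e$.*

*Proof.* Under Grey's condition, $v_t(\infty)<\infty$ and $Q_t(h,\{0\})=e^{-hv_t(\infty)}$. Since $P_t(x+h,\cdot)=P_t(x,\cdot)*Q_t(h,\cdot)$, the kernel $P_t$ is continuous in total variation, as in Li and Ma (2015, Theorem 2.4). Lemma 2.7 gives the result.

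Suppose that Grey's condition fails. Then $v_s(\infty)=\infty$ for all $s$, so $\nu_t$ has total mass $ct$. As $\nu_t$ is absolutely continuous, we can write $P_t(0,dy)=e^{-ct}\delta_0(dy)+g_t(y)dy$. For $c=\infty$ this uses Sato (1999, Theorem 27.7). Thus
$$P_t(x,\cdot)=e^{-ct}Q_t(x,\cdot)+Q_t(x,\cdot)*g_t .$$
By (2.2), the first kernel has norm at most $e^{-ct/q}$. The second is continuous in total variation, because $Q_t(h,\cdot)*g_t\to g_t$ in $L^1(dy)$ as $h\to0$. Lemma 2.7 gives the first inequality.

For the second inequality, let $c<\infty$. By (4.1), $P_te_\lambda\ge e^{-ct}e_{v_t(\lambda)}$. Hence
$$\frac{\|P_te_\lambda\|_p^p}{\|e_\lambda\|_p^p}\ge\exp\Big\{-pct+\int_{pv_t(\lambda)}^{p\lambda}\frac{\psi(z)}{\phi(z)}dz\Big\}.$$
We have $\int_{v_t(\lambda)}^\lambda\phi(z)^{-1}dz=t$. As $u\to\infty$, we also have $\int_u^{pu}\phi(z)^{-1}dz\to d^{-1}\log p$ and $\psi(u)\to c$. So the right-hand side tends to $e^{-(p-1)ct}$ as $\lambda\to\infty$.

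Next, $\mu\{0\}=L(\infty)=0$ and $\log L(\lambda)=o(\lambda)$. The unit vectors $e_\lambda/\|e_\lambda\|_p$ therefore concentrate on intervals $[0,\epsilon]$ of arbitrarily small measure. They tend weakly to zero, so compact operators send them to zero in norm. This gives $\|P_t\|_e\ge e^{-ct/q}$. $\square$

**Theorem 4.3.** *Let $\eta_p=\min\{\kappa b/p,\ c/q\}$ and $t>0$. In $L^p(\mu)$ we have:*

(i) *$r_e(P_t)=e^{-\eta_pt}$.*

(ii) *The spectral values of modulus greater than $e^{-\eta_pt}$ are the numbers $e^{-kbt}$ with $k\in\{0,1,\dots\}$ and $kb<\eta_p$. Each is an algebraically simple eigenvalue, whose eigenfunction is a polynomial of degree $k$.*

(iii) *If $c=\infty$, the spectrum contains the whole disc $\{|\zeta|\le e^{-\eta_pt}\}$.*

*Proof.* (i) The lower bound follows from Theorem 2.8 and Lemmas 4.1 and 4.2. For the upper bound, write
$$P_t=P_tJ_R+J_{R'}P_tI_R+I_{R'}P_tI_R .$$
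By Lemma 4.1 and (2.2), the middle term tends to zero in norm as $R'\to\infty$. So $\|P_t\|_e\le\beta_p(t)+e^{-ct/q}$ for all $t$, which proves (i).

(ii) We may assume $\eta_p>0$. Let $0<r<\eta_p/b$, so that $x^r\in L^p(\mu)$. Let $\mathcal P$ be the space of polynomials of degree at most $r$. By stationarity and the branching property, every $P_t(x,\cdot)$ has a finite moment of order $r$. Its cumulants are affine in $x$, and the first has slope $e^{-bt}$. Hence $P_t$ acts on $\mathcal P$ as a triangular matrix with distinct diagonal entries $e^{-kbt}$, $k\le r$. This gives the stated eigenfunctions.

Conversely, let $\zeta$ be a spectral value with $|\zeta|>e^{-\eta_pt}$. Choose $r$ as above with $e^{-rbt}<|\zeta|$. Let $\mathcal N\subset L^q(\mu)$ be the generalized eigenspace of $P_t^*$ for $\zeta$. It is finite-dimensional and nonzero. We claim that no nonzero element of $\mathcal N$ annihilates $\mathcal P$.

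The elements which annihilate $\mathcal P$ form an invariant subspace of $\mathcal N$. If it is nonzero, it contains some $g\ne0$ with $P_t^*g=\zeta g$. By (4.1), the function $G(\lambda)=\langle e_\lambda,g\rangle/L(\lambda)$ satisfies $G(v_t(\lambda))=\zeta G(\lambda)$. The function $e^{-u}$ differs from its Taylor polynomial of degree $\lfloor r\rfloor$ by at most $Cu^r$ for $u\ge0$. So $|G(\lambda)|\le C\lambda^r$ for $\lambda\le1$. For any $\lambda>0$ and all large $j$,
$$|G(\lambda)|=|\zeta|^{-j}|G(v_{jt}(\lambda))|\le C|\zeta|^{-j}e^{-rbjt}\lambda^r .$$
The right-hand side tends to zero. Thus $G\equiv0$ and $g=0$, which proves the claim.

Restriction to $\mathcal P$ therefore embeds $\mathcal N$ into the generalized eigenspace for $\zeta$ of the transpose of $P_t|_{\mathcal P}$. Hence $\zeta=e^{-kbt}$ for some $k\le r$, and $\dim\mathcal N=1$.

(iii) If $\kappa=\infty$, the disc is $\{0\}$. It lies in the spectrum because $r_e(P_t)=0$ and the space is infinite-dimensional. Let $\kappa<\infty$. Since the spectrum is closed, it is enough to treat $0<|\zeta|<e^{-\kappa bt/p}$. Suppose that $\zeta-P_t$ has an inverse, of norm $B$. Fix $0<\epsilon<bt\min\{1/2,1/(4\pi B)\}$ and put
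$$S(x,dy)=P_t(x,dy)1_{\{x>R,\ y>R,\ |\log(y/x)+bt|\le\epsilon\}} .$$
For $x\le R$, the kernel $P_tJ_R-S$ has mass at most $\mathbf P_R(X_t>R)$. For $x>R$, its mass is at most $\mathbf P_x(|\log(X_t/x)+bt|>\epsilon)$. By Lemma 4.1 and (2.2), we can fix $R$ so that $\|P_tJ_R-S\|_p\le1/(2B)$. Then $W=\zeta-P_tI_R-S$ has an inverse of norm at most $2B$.

The operator $W$ preserves $J_RL^p$ and acts there as $\zeta-S$. On the quotient $I_RL^p$ it acts as $\zeta-I_RP_tI_R$. The latter map is surjective, and $I_RP_tI_R$ is compact by Lemma 4.2. By the Fredholm alternative, the map is also injective. So $W^{-1}$ preserves $J_RL^p$, and $\|(\zeta-S)^{-1}\|_p\le2B$ on that space.

For $0\le\tau\le2\pi$, let $M_\tau$ be the multiplication by $x^{i\tau/(bt)}$. It is an isometry of $J_RL^p$. From the definition of $S$,
$$\|M_\tau SM_\tau^{-1}-e^{i\tau}S\|_p\le2\pi\epsilon/(bt)<1/(2B).$$
So $\zeta-e^{i\tau}S$ is invertible. Hence the whole circle $|z|=|\zeta|$ lies in the resolvent set of $S$.

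Each step of $S$ divides the state by at least $e^{bt/2}$ and keeps it above $R$. For any $R'$, we thus have $I_{R'}S^j=0$ for large $j$. On the circle this gives $I_{R'}(z-S)^{-1}=\sum_{j\ge0}z^{-j-1}I_{R'}S^j$, a finite sum. Integrating and letting $R'\to\infty$, we find
$$S^k=\frac1{2\pi i}\oint_{|z|=|\zeta|}z^k(z-S)^{-1}dz,\qquad\text{so}\qquad\|S^k\|_p\le C|\zeta|^k .$$
On the other hand, fix $k$ and let $y\to\infty$. By Lemma 4.1, $S^k1_{(y,\infty)}\to1$ uniformly on $(2e^{kbt}y,\infty)$. So by (4.2),
$$\|S^k\|_p^p\ge\theta(2e^{kbt})\ge2^{-\kappa}e^{-\kappa kbt}.$$
For large $k$, the two bounds contradict $|\zeta|<e^{-\kappa bt/p}$. $\square$

When $c<\infty$, we make no claim about the interior of the disc.

**Corollary 4.4.** *Formula (1.3) holds. The stationary process is $\rho$-mixing if and only if $\theta(K)<1$ for some $K>1$. The same condition is necessary and sufficient for the central limit theorem in Theorem 2.9* (iv).

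*Proof.* By Theorem 4.3 (i) and (ii), the spectral radius of $P_1-\mu$ is $e^{-\min\{b,\eta_p\}}$. This is (1.3). Since $c>0$, the rate is positive exactly when $\kappa>0$, that is, when $\theta(K)<1$ for some $K$. If $\kappa=0$, then $\chi\equiv1$ by Lemma 4.1 and Theorem 2.6. The remaining claims follow from the implications in Theorem 2.9 which do not use total variation. $\square$

**Example 4.5.** Each term in (1.3) can be the smallest. For the classical CIR-model, $\kappa=c=\infty$ and the rate is $b$. For the SCIR-model with $\alpha<2$, we have $\kappa=\alpha$ and $c=\infty$, so the rate is $b\min\{1,\alpha/p\}$. For $\phi(\lambda)=b\lambda$, $a=0$ and $m_0(dz)=ce^{-z}dz$, the law $\mu$ is a gamma law and the rate is $\min\{b,c/q\}$.

**Example 4.6.** Finite moments of all orders do not imply $\rho$-mixing. Take $\phi(\lambda)=\lambda+\lambda^2$, $a=1$ and $m_0=\sum_{j\ge1}\epsilon_j\delta_{x_j}$, where $\epsilon_j=x_j^{-j}$ and $x_j\ge3^j$. Let $W(y)=(1-e^{-y})1_{\{y>0\}}$. Then $\mu$ is the law of an independent sum $\sum_{j\ge0}Y_j$. Here $Y_0$ is exponential, and $Y_j$ has Lévy density $\epsilon_j[W(y)-W(y-x_j)]/y$ for $j\ge1$.

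All moments of $\mu$ are finite. The coupling proof of Li and Ma (2015, Theorem 2.6) gives exponential ergodicity in total variation. We have $\mathbf P(Y_j>0)\le C\epsilon_j\log x_j$ and $\mathbf P(Y_j>x_j/2)\ge\epsilon_j/C$. Choose the $x_j$ inductively, growing so fast that
$$\mathbf P(Y_0+\dots+Y_{j-1}>\sqrt{x_j})\le\epsilon_j,\qquad\sum_{i>j}\epsilon_i\log x_i\le\epsilon_j .$$
Then $\bar\mu(\sqrt{x_j})\le C\bar\mu(x_j/2)\log x_j$. By (4.3), this forces $\kappa=0$. So $\rho\equiv1$, and the central limit theorem fails for some square integrable function.

## 5. The SCIR-model and its estimators

This last section concerns (1.1), for which $\phi(\lambda)=b\lambda+\sigma^\alpha\lambda^\alpha/\alpha$ and $\psi(\lambda)=a\lambda$. Grey's condition holds. For $\alpha<2$, Li and Ma (2015, Proposition 3.12) showed that
$$\bar\mu(x)\sim Ax^{-\alpha},\qquad A=\frac{a\sigma^\alpha}{\alpha^3b^2\Gamma(-\alpha)}. \tag{5.1}$$
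By Theorem 4.3, the spectrum of $P_t$ in $L^2(\mu)$ is then $\{1\}\cup\{|\zeta|\le e^{-\alpha bt/2}\}$. In this model the asymptotic rate is attained at every finite time.

**Theorem 5.1.** *For $1<\alpha\le2$ and $t\ge0$ we have $\rho(t)=e^{-\alpha bt/2}$. In particular, the best constant in the Poincaré inequality is $2/(\alpha b)$.*

*Proof.* The lower bound follows from (1.3) and the submultiplicativity of $\rho$. For the upper bound we pass to the Lévy measure, following the idea of Stannat (2005) and Handa (2014).

Let $Q_t^\circ$ be the restriction of $Q_t$ to $(0,\infty)$. The finite measure $\pi(dx)=x\nu(dx)$ has Laplace transform $a\lambda/\phi(\lambda)$. Thus
$$h(\lambda):=\int_0^\infty(1-e^{-\lambda x})\pi(dx)=\frac ab\cdot\frac{\sigma^\alpha\lambda^{\alpha-1}}{\alpha b+\sigma^\alpha\lambda^{\alpha-1}}.$$
Differentiation gives $\phi h'=(\alpha-1)bh$, so $h(v_t(\lambda))=e^{-(\alpha-1)bt}h(\lambda)$. This means that $\pi Q_t^\circ=e^{-(\alpha-1)bt}\pi$. We also have $\int yQ_t^\circ(x,dy)=e^{-bt}x$. By the Cauchy-Schwarz inequality,
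$$\int|Q_t^\circ f|^2d\nu\le e^{-bt}\int\pi(dx)\int\frac{|f(y)|^2}{y}Q_t^\circ(x,dy)=e^{-\alpha bt}\int|f|^2d\nu. \tag{5.2}$$

By (4.1), the pair $(X_0,X_t)$ has the law of the sum of the points of a Poisson random measure with intensity
$$\nu(dx)Q_t(x,dy)+\delta_0(dx)\nu_t(dy).$$
Both marginals of this intensity equal $\nu$ on $(0,\infty)$. For a bounded real $f$, put $\Delta_xf=f(\cdot+x)-f$ and $f_k(x_1,\dots,x_k)=\mu(\Delta_{x_1}\cdots\Delta_{x_k}f)$. This function vanishes when some $x_i=0$.

The Fock space identity of Last and Penrose (2011, Theorem 1.1) expresses the covariance of two Poisson functionals through their expected iterated differences. Here it reads
$$\mathbf{Cov}(f(X_0),g(X_t))=\sum_{k\ge1}\frac1{k!}\int f_k\cdot(Q_t^\circ)^{\otimes k}g_k\,d\nu^{\otimes k},\qquad\mathbf{Var}f(X_0)=\sum_{k\ge1}\frac1{k!}\int f_k^2\,d\nu^{\otimes k}.$$
By (5.2), the $k$-th tensor power has norm at most $e^{-k\alpha bt/2}$. Another application of the Cauchy-Schwarz inequality gives $\rho(t)\le e^{-\alpha bt/2}$. $\square$

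From now on let $1<\alpha<2$. Put $\gamma=e^{-b}$ and $\bar X_n=n^{-1}\sum_{k=1}^nX_{k-1}$. The variables
$$\varepsilon_k=X_k-\gamma X_{k-1}-ab^{-1}(1-\gamma)$$
are martingale differences. The CLSE $\hat\gamma_n$ is the least squares slope of $X_k$ on $X_{k-1}$, and $\hat b_n=-\log\hat\gamma_n$. The estimators satisfy
$$\hat\gamma_n-\gamma=\frac{\sum_{k=1}^nX_{k-1}\varepsilon_k-\bar X_n\sum_{k=1}^n\varepsilon_k}{\sum_{k=1}^nX_{k-1}^2-n\bar X_n^2},\qquad\hat a_n=\hat b_n\Big(\bar X_n+\frac{X_n-X_0}{n(1-\hat\gamma_n)}\Big). \tag{5.3}$$

Let $a_n=n^{1/\alpha}$ and $c_n=a_n^{1+1/\alpha}$. Let $\{y_i\}$ be a Poisson point process on $(0,\infty)$ with intensity $(1-\gamma^\alpha)\alpha Ay^{-\alpha-1}dy$. Independently of it, let $V$ and the $V_{ij}$ be independent copies of
$$\sigma\Big(\frac{\gamma-\gamma^\alpha}{(\alpha-1)b}\Big)^{1/\alpha}Z_1 .$$

We use two more results of Li and Ma (2015), both valid for all $1<\alpha<2$. Their Proposition 2.9 gives
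$$\mathbf E_x|\varepsilon_1|^r\le C(1+x^{r/\alpha}),\qquad0<r<\alpha. \tag{5.4}$$
Their Theorem 4.9 gives, for the stationary process, the convergence of point processes on $[-\infty,\infty]^2\setminus\{0\}$,
$$\sum_{k=1}^n\delta_{c_n^{-1}(X_{k-1}^{1+1/\alpha},\,X_{k-1}\varepsilon_k)}\overset{\rm d}\longrightarrow\sum_i\sum_{j\ge0}\delta_{(\gamma^jy_i)^{1+1/\alpha}(1,V_{ij})}. \tag{5.5}$$
They state the limit through the Laplace exponent $\alpha A\int_0^\infty[\Phi(\gamma y)-\Phi(y)]y^{-\alpha-1}dy$, where $\Phi(y)$ is the Laplace functional of the cluster attached to $y$. A change of variable turns this into $(1-\gamma^\alpha)\alpha A\int_0^\infty[1-\Phi(y)]y^{-\alpha-1}dy$, which is the form (5.5).

Proposition 3.3 and Theorem 5.1 supply the small values condition that was missing for $\alpha\ge(1+\sqrt5)/2$. For these particular sums, the martingale property allows a shorter argument with no centering constants. We truncate the regressor, a device used for heavy-tailed immigration by Barczy et al. (2021).

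**Theorem 5.2.** *For every $1<\alpha<2$ and every initial value,*
$$n^{(\alpha-1)/\alpha^2}(\hat b_n-b,\ \hat a_n-a)\overset{\rm d}\longrightarrow-e^b(1,ab^{-1})\,S_2/S_1,$$
*where*
$$S_1=\frac{\sum_iy_i^2}{1-\gamma^2},\qquad S_2=\Big(\frac{\sum_iy_i^{\alpha+1}}{1-\gamma^{\alpha+1}}\Big)^{1/\alpha}V .$$

*Proof.* By Li and Ma (2015, Proposition 2.3), the process can be coupled so that it agrees with a stationary version after a finite time. So we may assume stationarity.

Fix $z>0$. The limit in (5.5) has finitely many points with $\gamma^jy_i>z$. Almost surely it has none with $\gamma^jy_i=z$ and none at infinity. By the continuous mapping theorem,
$$\sum_{k=1}^n\Big(\frac{X_{k-1}^2}{a_n^2},\frac{X_{k-1}\varepsilon_k}{c_n}\Big)1_{\{X_{k-1}>za_n\}}\overset{\rm d}\longrightarrow\sum_{\gamma^jy_i>z}\big((\gamma^jy_i)^2,(\gamma^jy_i)^{1+1/\alpha}V_{ij}\big).$$
The $V_{ij}$ are strictly $\alpha$-stable. Given $\{y_i\}$, the second coordinate therefore has the law of $[\sum_{\gamma^jy_i>z}(\gamma^jy_i)^{\alpha+1}]^{1/\alpha}V$. Hence the limit converges in law to $(S_1,S_2)$ as $z\to0$. The two series are finite because their exponents exceed $\alpha$.

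It remains to bound the omitted terms. By (5.1) and Karamata's theorem,
$$na_n^{-2}\mathbf E[X_0^2;X_0\le za_n]\to Cz^{2-\alpha}.$$
Choose $r\in(1,\alpha)$ so close to $\alpha$ that $r(1+1/\alpha)>\alpha$ and $1-1/r>(\alpha-1)/\alpha^2$. For martingale differences $D_k$, von Bahr and Esseen (1965) proved that $\mathbf E|\sum D_k|^r\le2\sum\mathbf E|D_k|^r$. With (5.4), this gives
$$\mathbf E\Big|c_n^{-1}\sum_{k=1}^nX_{k-1}\varepsilon_k1_{\{X_{k-1}\le za_n\}}\Big|^r\le Cnc_n^{-r}\,\mathbf E\big[X_0^r+X_0^{r(1+1/\alpha)};X_0\le za_n\big].$$
The right-hand side tends to $Cz^{r(1+1/\alpha)-\alpha}$. Both bounds vanish as $z\to0$. Therefore
$$\Big(a_n^{-2}\sum_{k=1}^nX_{k-1}^2,\ c_n^{-1}\sum_{k=1}^nX_{k-1}\varepsilon_k\Big)\overset{\rm d}\longrightarrow(S_1,S_2).$$

The same inequality gives $\sum_{k\le n}\varepsilon_k=O_P(n^{1/r})=o_P(c_n)$. Summing the definition of $\varepsilon_k$, we get $\bar X_n-a/b=O_P(n^{1/r-1})$. Also $n=o(a_n^2)$ and $a_n^2/c_n=n^{(\alpha-1)/\alpha^2}$. By (5.3),
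$$n^{(\alpha-1)/\alpha^2}(\hat\gamma_n-\gamma)\overset{\rm d}\longrightarrow S_2/S_1 .$$
The delta method gives the limit of $\hat b_n$. Finally, (5.3) and the choice of $r$ show that $\hat a_n-a=ab^{-1}(\hat b_n-b)+o_P(n^{-(\alpha-1)/\alpha^2})$. $\square$
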